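# A Last-Update Proof of Rapid Mixing for an Optimization-Based Phylogenetic Sampler

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Misra, Blelloch, Ravi, and Schwartz introduced a phylogenetic sampler that changes one ancestral character at a time and re-optimizes the tree after each change. Their main theorem bounds its mixing time at very high temperature, for the binary Cavender-Farris-Neyman model with most likely branch lengths. We give a short, self-contained proof of this theorem. For $N\ge3$ taxa, $M\ge2$ characters, and every inverse temperature in their range $0\le\beta<\ln(1+1/(NM))/(3\ln M)$, the chain mixes in $O(NM\ln(NM))$ steps, with an explicit absolute constant. The proof uses no coupling and no functional inequality, and it never computes an optimal branch length. Once every ancestral character has been updated, the state is determined by the last update of each, and at these temperatures those updates are nearly fair coin tosses.

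**Key words:** ancestral likelihood, Markov chain Monte Carlo, minorization, mixing time, phylogenetic trees.

## 1. INTRODUCTION

Markov chain sampling is a standard way to measure the uncertainty in an inferred phylogeny, but the number of steps it needs is known in few cases. Diaconis and Holmes (2002) analyzed a walk whose target is uniform over trees. For targets that depend on data, Stefankovic and Vigoda (2010) proved fast convergence of a tree rearrangement chain when the generating tree has very short branches. On the negative side, Mossel and Vigoda (2005) showed that data from a mixture of two trees can make such chains exponentially slow.

Misra et al. (2011) proposed moving through ancestral sequences instead, with an optimization routine supplying the best tree at each step. Their Theorem 1 concerns the Cavender-Farris-Neyman (CFN) model on $N$ taxa and $M$ binary characters, with most likely branch lengths. It states that the heated chain mixes in

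$$
O\!\left(\frac{NM\ln(NM)}{1-\tanh(3\beta\ln M)}\right)\text{ steps}\quad\text{for}\quad \beta<\beta_0:=\frac{-\ln[1-1/(NM+1)]}{3\ln M}. \tag{1}
$$

Their proof first solves for the optimal branch lengths, in order to bound the effect of one character on the likelihood. It then couples two copies of the chain, weighs the chance that they meet against the chance that they separate, and applies the path coupling theorem of Bubley and Dyer (1997). We know of no other published proof.

In this article, we prove (1) by following a single copy of the chain. We ask only that the *last* update of each ancestral character write a prescribed value. This shows that, after $O(NM\ln(NM))$ steps, every state has at least a constant fraction of its uniform probability, whatever the start. Mixing follows at once. We also obtain the likelihood estimate without any optimization, by slightly lengthening three edges.

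The probabilistic ingredients are not new. Convergence from a lower bound on transition probabilities goes back to Doeblin (1938). Häggström and Steif (2000) exploited single-site updates whose outcome probabilities are bounded below regardless of the other sites. Closest to our argument, Anari et al. (2021) condition on every element of the state having been replaced, and Wang (2026, Lemma 4.4) exposes the last updates of a Glauber chain in order. Both obtain a warm start and then finish with an entropy inequality. Our observation is that for $\beta\le\beta_0$ the last updates give a lower bound strong enough to finish the proof alone.

Sections 2 and 3 define the notation, the likelihood, and the chain. Section 4 contains the whole proof, and Section 5 compares it with the original.

## 2. NOTATION

The input consists of $N\ge3$ taxa, each an arbitrary binary sequence of length $M\ge2$. (The threshold $\beta_0$ is undefined for $M=1$.) A phylogeny has the taxa as leaves and has $N-2$ internal nodes, each of degree three. We write the sequences at the internal nodes as one string $\phi\in\{0,1\}^n$, where $n=(N-2)M$. Two strings are *neighbors* if they differ in exactly one bit.

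For a Markov chain with transition matrix $P$ and stationary distribution $\pi$, the mixing time $t_{\rm mix}(\varepsilon)$ is the least $t$ such that $\frac12\|\mu P^t-\pi\|_1\le\varepsilon$ for every initial distribution $\mu$. Misra et al. take $\varepsilon=1/2$.

## 3. LIKELIHOOD MODEL

Let $\mathcal F$ be the set of phylogenies over which the sampler optimizes. In Misra et al., this is the feasible set of an integer linear program. We need only that it is nonempty and does not depend on $\phi$.

The CFN model gives each edge $(u,v)$ a mutation probability $p_{uv}\in[0,1/2]$. Each character contributes a factor $p_{uv}$ to the likelihood if it differs at $u$ and $v$, and a factor $1-p_{uv}$ otherwise. If $k_{uv}$ characters differ, the likelihood of $\phi$ with the best tree and branch lengths is

$$
L(\phi)=\max_{T\in\mathcal F}\ \max_{p}\ 2^{-M}\prod_{(u,v)\in T}p_{uv}^{\,k_{uv}}(1-p_{uv})^{M-k_{uv}}. \tag{2}
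$$

This is positive, since we may take every $p_{uv}=1/2$. As in the original, we identify $\phi$ with an optimal phylogeny for it.

**The heated chain.** Fix $\beta\ge0$. Each step selects one of the $n$ bits uniformly and tosses a fair coin. On tails, nothing happens. On heads, the bit is *updated*: the chain moves from $\phi$ to the corresponding neighbor $\phi'$ with probability

$$
\frac{L(\phi')^\beta}{L(\phi)^\beta+L(\phi')^\beta}, \tag{3}
$$

and otherwise stays at $\phi$. This is the chain analyzed by Misra et al. (their equations 8–10). By detailed balance, $\pi(\phi)\propto L(\phi)^\beta$ is stationary.

## 4. MIXING TIME FOR THE CAVENDER-FARRIS-NEYMAN MODEL

We first show that one bit has a limited effect on the likelihood. This inequality, and the reduction to three edges, are from Lemma 2 of Misra et al. We bound the effect on each edge by a different argument.

**Lemma 1.** *If $\phi$ and $\phi'$ are neighbors, then $L(\phi')\ge L(\phi)/(eM)^3$.*

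**Proof.** Take a tree and edge probabilities attaining $L(\phi)$. The changed bit belongs to one internal node, so it affects three edges. On each of these, replace the edge probability $p$ by $p'$, where

$$
p'=\Big(1-\frac1M\Big)p+\frac1M(1-p),\qquad 1-p'=\Big(1-\frac1M\Big)(1-p)+\frac1M\,p. \tag{4}
$$

Since $M\ge2$, the value $p'$ lies between $p$ and $1/2$ and is admissible.

On such an edge, the factor of an unchanged character goes from $p$ to $p'$ or from $1-p$ to $1-p'$. By (4), it keeps at least a fraction $1-1/M$ of its value. The factor of the changed character goes from $p$ to $1-p'$ or from $1-p$ to $p'$, and keeps at least a fraction $1/M$. Each of the three edges therefore keeps at least a fraction $(1-1/M)^{M-1}/M\ge1/(eM)$ of its likelihood. The other edges are unaffected, and $L(\phi')$ is at least the likelihood of this particular choice. ■

Put $K=(eM)^{3\beta}\ge1$. By Lemma 1 and (3), *an update writes each of the values 0 and 1 with probability at least $1/(1+K)\ge1/(2K)$, whatever the current state.* This is all we use about the model from here on.

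**Lemma 2.** *Let $t_0=\lceil2n\ln(2n)\rceil$ and $\theta=1/(2K^n)$. Then $P^{t_0}(\phi,\psi)\ge\theta\,2^{-n}$ for all states $\phi$ and $\psi$.*

**Proof.** The selected bits and the coin tosses do not depend on the state, so we may draw them for all $t_0$ steps in advance. Call this the *schedule*. The probability that it leaves some bit without an update is at most

$$
n\Big(1-\frac1{2n}\Big)^{t_0}\le ne^{-t_0/(2n)}\le\frac12 .
$$

Now fix a schedule that updates every bit. The chain ends at $\psi$ exactly when, for each $i$, the last update of bit $i$ writes $\psi_i$. These $n$ updates occur at distinct, fixed times. Given everything before it, each writes the required value with probability at least $1/(2K)$. Multiplying in time order, all of them do so with probability at least $(2K)^{-n}$. Hence $P^{t_0}(\phi,\psi)\ge\frac12(2K)^{-n}$. ■

**Theorem 1.** *For the CFN model with $N\ge3$ and $M\ge2$, any input sequences, any $\beta\ge0$, and any $0<\varepsilon<1$, the heated chain satisfies*

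$$
t_{\rm mix}(\varepsilon)\le\big\lceil2n\ln(2n)\big\rceil\,\big\lceil2(eM)^{3\beta n}\ln(1/\varepsilon)\big\rceil. \tag{5}
$$

*In particular, if $\beta\le\beta_0$, then*

$$
t_{\rm mix}(\varepsilon)\le\big\lceil2n\ln(2n)\big\rceil\,\big\lceil24\ln(1/\varepsilon)\big\rceil, \tag{6}
$$

*and so (1) holds.*

**Proof.** Let $U$ be the $2^n\times2^n$ matrix with all entries $2^{-n}$. By Lemma 2, $P^{t_0}=\theta U+(1-\theta)R$ for a stochastic matrix $R$. For any distribution $\mu$ we have $(\mu-\pi)U=0$, so

$$
\|\mu P^{t_0}-\pi\|_1=\|(\mu-\pi)P^{t_0}\|_1=(1-\theta)\|(\mu-\pi)R\|_1\le e^{-\theta}\|\mu-\pi\|_1 .
$$

Applying this $\lceil\theta^{-1}\ln(1/\varepsilon)\rceil$ times gives (5).

If $\beta\le\beta_0$, then $3\beta\ln M\le\ln(1+1/(NM))\le1/n$. Therefore

$$
(eM)^{3\beta n}=\exp\!\Big[3\beta n\ln M\,\Big(1+\frac1{\ln M}\Big)\Big]\le e^{1+1/\ln2}<12,
$$

which gives (6). Finally, $n\le NM$ and the denominator in (1) lies in $(0,1]$, so (6) implies (1). ■

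## 5. DISCUSSION

**Comparison with path coupling.** A contraction argument needs one small probability to outweigh another, so its constants decide whether it works. The contraction rate printed by Misra et al. is $[1-NM\tanh(3\beta\ln M)]/(2NM)$. Near $\beta_0$, this is only of order $(NM)^{-2}$. It is also derived with $M$ in place of the $eM$ of their Lemma 2. That calculation must therefore be tightened to reach (1) over the whole range. The proof above has no such balance to check: a worse constant in Lemma 1 would change only the number 24.

**Variants.** The proof is unchanged if the edge probabilities range over $[0,1]$, or if the idle coin is omitted. It also covers the lazy Metropolis rule. There we count every step as an update of the selected bit, which is flipped with probability at least $1/(2K)$ and kept with probability at least $1/2$.

**Range of temperatures.** Inequality (5) remains polynomial beyond $\beta_0$. For fixed $c>0$ and $\beta\le c/(NM)$, it gives $t_{\rm mix}(1/2)=O(NM^{1+3c}\ln(NM))$.

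These are still very high temperatures. Since $2^{-M(2N-3)}\le2^ML(\phi)\le1$, any two stationary probabilities are within a factor $e^{2/3}$ of each other when $\beta\le\beta_0$. This suggests another route to (1), through the logarithmic Sobolev inequality for the hypercube (Diaconis and Saloff-Coste, 1996) and the perturbation principle of Holley and Stroock (1987). That route would rest on considerably heavier tools than those of Section 4.

## 6. CONCLUSION

For $\beta\le\beta_0$, rapid mixing of the optimization-based CFN sampler follows from two elementary facts. Lengthening three edges absorbs a change of one character, and only the last update of each character needs to be controlled. As in the original theorem, the bound counts steps of the chain and not the cost of the optimization within a step. It gives no polynomial guarantee for the unheated chain at $\beta=1$.
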